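# Sinkformers on Singular Data: Depth Erases the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly stochastic self-attention has been linked to the heat equation under the assumption that the tokens have a density in the embedding space. This excludes data on manifolds and other low-dimensional sets. We study infinitely deep Sinkformers on such singular inputs. We first prove that depth rounds the dimension up: an input of Hausdorff dimension larger than $p-1$ spreads at least as fast as a $p$-dimensional diffusion, and this is sharp. We then show that every input of positive dimension, after an arbitrarily small random $C^\infty$ change of embedding, follows the heat equation of the whole ambient space as the bandwidth vanishes. No perturbation is needed for inputs that avoid smooth hypersurfaces, which include fractals of arbitrarily small dimension. At fixed weights, the same inputs obey a deterministic central limit theorem. The results persist with a number of tokens polynomial in the depth. The proof uses Yomdin's theory to confine the tokens that fail to diffuse near a small universal family of smooth surfaces.

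## 1 Introduction

A Sinkformer (Sander et al., 2022) is a Transformer whose attention matrices are made doubly stochastic by Sinkhorn's algorithm. Take tied weights $W_Q^\top W_K=-W_V=A/\varepsilon$, with $A$ positive definite and $\varepsilon>0$ a bandwidth. Once the leading linear term is removed, the infinite depth limit moves the tokens $x_1,\dots,x_n\in\mathbb R^d$ by

$$\dot x_i=\frac1\varepsilon A\Big(x_i-\sum_{j=1}^nK^\infty_{i,j}x_j\Big),\qquad K^\infty=\mathtt{Sinkhorn}\big((x_i^\top Ax_j/\varepsilon)_{i,j}\big).\tag{1}$$

Sander et al. expand the right-hand side at a fixed smooth density and find the velocity field of the heat equation.

Tokens are commonly thought to lie on a set of dimension much smaller than $d$. They then have no density, and neither this expansion nor entropy methods apply. On a smooth manifold, kernel expansions suggest that the tokens stay on a manifold and diffuse inside it. We show that this happens for round spheres, but fails for almost every smooth perturbation of any manifold.

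Our results are the following.

- We prove that the variance of the tokens grows at least at the rate given by their Hausdorff dimension **rounded up to an integer** (Theorem 1). The bound is attained (Proposition 3).

- We prove convergence to the ambient heat flow as $\varepsilon\to0$, and a central limit theorem at fixed $\varepsilon$, for inputs that do not concentrate near smooth hypersurfaces (Theorem 2). The same holds for **almost every smooth embedding of any input of positive dimension** (Theorem 3). A generic smooth curve is thus turned into a full $d$-dimensional Gaussian, with no noise in the dynamics.

- We extend these statements to the finite system (1), with polynomially many independent tokens (Theorem 4).

## 2 Background and related work

**Sinkhorn attention and the heat equation.** Expansions of bi-stochastic kernels at a fixed measure, including on manifolds, are due to Marshall and Coifman (2019). Agarwal et al. (2024, 2025) compare the Sinkhorn coupling with a Langevin diffusion. They obtain convergence of the iterated scheme under regularity conditions on densities. Castin et al. (2025) study well-posedness and Gaussian inputs. Bruno et al. (2025) identify a heat phase for SoftMax attention on an invariant subsphere.

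**Deterministic approximations of diffusion.** Other nonlocal transport equations are known to converge to the heat equation (Craig et al., 2023; Carrillo et al., 2024; Agazzi et al., 2026). These results concern inputs with a density. We know of no earlier result, for attention or for these schemes, that derives the heat flow from a fixed singular input.

**Collapse.** Dong et al. (2021) prove rank collapse without skip connections, and Geshkovski et al. (2023) prove clustering for attractive values. Equation (1) has the repulsive sign. Theorem 1 gives a lower bound on the rank it produces.

**Tools from smooth dynamics.** A measure with zero entropy cannot be spread along expanding directions (Ledrappier and Young, 1985). We need a finite-time version of this principle for a flow that depends on its own initial measure. We use the reparametrization method of Yomdin (1987) and Gromov (1987), applied to dynamical balls as in Buzzi (1997). The closest use of it that we know is by Burguet (2020), who compares entropy and Lyapunov exponents at Lebesgue-typical points of a $C^\infty$ map.

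## 3 Deep Sinkformers

We work under the symmetry assumption of Sander et al. (2022).

**Assumption 1.** $W_Q^\top W_K=W_K^\top W_Q=-W_V=A/\varepsilon$, where $A$ is positive definite.

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $A$. We write $a_p=\lambda_1+\dots+\lambda_p$, $|x|_A^2=x^\top Ax$ and $\mathcal N_t=\mathcal N(0,tI_d)$. An *input* is a compactly supported probability measure on $\mathbb R^d$.

**The flow.** The Sinkhorn kernel of an input $\mu$ is

$$k_\mu(x,y)=\exp\big(f(x)+f(y)-|x-y|_A^2/2\varepsilon\big),$$

where $f$ is the unique function with $\int k_\mu(x,y)\,d\mu(y)=1$ for all $x\in\mathbb R^d$. Set

$$v_\mu(x)=\frac1\varepsilon\int A(x-y)\,k_\mu(x,y)\,d\mu(y).$$

A *solution* is a weakly continuous curve $\mu_t=(X_t)_\#\mu$, with supports bounded on bounded time intervals, where $\dot X_t=v_{\mu_t}(X_t)$ and $X_0=\mathrm{id}$. For an empirical measure this is (1).

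Solutions exist for every input, by approximation with empirical measures. Indeed, supports grow at most exponentially, and $f$ depends continuously on $\mu$ (Feydy et al., 2019). Our theorems hold for every solution.

**Deep regimes.** The effective depth at time $t$ is $L=\lfloor t/\varepsilon\rfloor$. A *deep regime* is a sequence of pairs $(\varepsilon,t)$ along which $\varepsilon$ is bounded above, $t$ is bounded away from $0$, and $L\to\infty$. The two main cases are $\varepsilon\to0$ with $t$ fixed, and $t\to\infty$ with fixed weights.

**Speed.** We measure how fast the tokens spread by

$$\mathcal V=\frac1t\Big(\int|x|_A^2\,d\mu_t-\int|x|_A^2\,d\mu\Big).$$

The heat flow $\mu*\mathcal N_t$ has speed $a_d$. Let $\Sigma_s(x)$ be $\varepsilon^{-1}$ times the covariance of $Ay$ under the attention law $k_{\mu_s}(x,y)\,d\mu_s(y)$. Differentiating gives

$$\nabla v_{\mu_s}=(A-\Sigma_s)/\varepsilon.\tag{2}$$

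**Proposition 1 (Speed and distance to the heat flow).** *Every solution satisfies*

$$\frac1t\int_0^t\!\!\int\operatorname{tr}\Sigma_s\,d\mu_s\,ds\le\mathcal V\le a_d.$$

*Moreover, for $\phi\in C_c^\infty(\mathbb R^d)$ there is $C=C(\phi,A)$ such that*

$$\Big|\int\phi(x/\sqrt t)\,d(\mu_t-\mu*\mathcal N_t)\Big|\le C\big(a_d-\mathcal V+\sqrt{\varepsilon/t}\big).$$

The proof, in Appendix A.1, is elementary. It uses the midpoint of the Schrödinger bridge, a standard object in entropic transport (see Conforti and Tamanini, 2021). The limit equation is $\partial_t\rho=\frac12\Delta\rho$. The factor $\frac12$ agrees with Agarwal et al. (2024) and corrects the constant in Sander et al. (2022).

The difficulty is to bound the speed from below. Some hypothesis is needed, since a Dirac mass does not move.

## 4 Attention and dimension

For a map $g$, write $\|g\|_r=\max_{1\le l\le r}\sup\|D^lg\|$. A *$C^r$ patch of dimension $j$* is the image of a $C^r$ map $\psi:(0,1)^j\to\mathbb R^d$ with $\|\psi\|_r\le1$. A patch of dimension $0$ is a point. We write $P^\gamma$ for the open $\gamma$-neighborhood of a set $P$.

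**Definition 1.** Let $1\le p\le d$. An input $\mu$ is *$p$-spread* if, for every $\eta>0$, there are a Borel set $F$ with $\mu(F)\ge1-\eta$, an integer $r$, and constants $\kappa,C>0$ such that

$$\mu(F\cap P^\gamma)\le C\gamma^\kappa$$

for all $\gamma>0$ and all $C^r$ patches $P$ of dimension $p-1$.

We say that $\mu$ has *dimension larger than $s$* if it gives no mass to Borel sets of Hausdorff dimension at most $s$. For $s=0$ we say that $\mu$ has *positive dimension*.

**Proposition 2 (Spread inputs).** *An input of dimension larger than $p-1$ is $p$-spread. A product of $d$ inputs on $\mathbb R$, each of positive dimension, is $d$-spread.*

See Appendix A.2. The second statement covers Cantor dusts of arbitrarily small dimension.

**Theorem 1 (Depth rounds the dimension up).** *If $\mu$ is $p$-spread, then $\liminf\mathcal V\ge a_p$ in every deep regime.*

The proof is in Appendix A.5. For $A=I$, an input of dimension $1.01$ therefore spreads at least as fast as planar Brownian motion. In this case we also have $\operatorname{Cov}(\mu_t)\preceq\operatorname{Cov}(\mu)+tI$ (Appendix A.1). Hence, at fixed weights,

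$$\liminf_{t\to\infty}\frac{\operatorname{tr}\operatorname{Cov}(\mu_t)}{\|\operatorname{Cov}(\mu_t)\|}\ge p.$$

The next example, treated in Appendix A.3, shows that Theorem 1 is sharp.

**Proposition 3 (Spheres stay spheres).** *Let $A=I$ and $1\le p<d$, and let $\mu$ be uniform on a round $p$-dimensional sphere of radius $R_0$. There is a solution that is uniform on concentric $p$-spheres. Its radius satisfies $R_t^2=R_0^2+(p+o(1))t$ in every deep regime.*

**Tokens with narrow attention.** Call a point $x$ *$(p,\eta)$-narrow* if

$$\frac1{\varepsilon L}\int_0^{\varepsilon L}\operatorname{tr}\Sigma_s(X_s(x))\,ds\le a_p-\eta.$$

By Proposition 1, it is enough to show that few tokens are narrow. The following result locates them, and is the core of the paper.

**Proposition 4 (Narrow tokens lie near smooth surfaces).** *Suppose $A\preceq I$. Fix $1\le p\le d$, $r\ge1$ and $\eta,\delta\in(0,1)$, and set $q=13d+4$. For every large integer $L$, there is a family $\mathcal E_L$ of at most $\exp(L^q)$ subsets of $\mathbb R^d$ with the following properties.*

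1. *Each $E\in\mathcal E_L$ is a union of at most $e^{\delta L}$ neighborhoods, of width $e^{-\eta L/(3d^2)}$, of $C^r$ patches of dimension $p-1$.*
2. *For every $\varepsilon\le1$ and every solution whose input $\mu$ is supported in $B(0,\sqrt\varepsilon L)$, there is $E\in\mathcal E_L$ such that $\mu(\{(p,\eta)\text{-narrow points}\}\setminus E)\le\delta$.*

The proof is in Appendix A.4. By (2), the flow expands all $p$-dimensional volumes exponentially at a narrow token. Yet the gradient flow structure forces most tokens to travel a distance $o(L)$, so they follow only $e^{o(L)}$ distinguishable routes. The tokens that follow one route despite this expansion must start exponentially close to a set of dimension $p-1$.

The family $\mathcal E_L$ does not depend on the input. This is what lets us treat random embeddings and finite samples.

## 5 Attention and diffusion without a density

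Taking $p=d$ makes the lower and upper bounds on the speed meet.

**Theorem 2 (Heat flow and central limit theorem).** *If $\mu$ is $d$-spread, then in every deep regime*

$$W_2(\mu_t,\mu*\mathcal N_t)=o(\sqrt t).\tag{3}$$

*In particular:*

- *for fixed $t>0$, $\mu_t\to\mu*\mathcal N_t$ in $W_2$ as $\varepsilon\to0$;*
- *for fixed $\varepsilon>0$, the law of $X_t/\sqrt t$ under $\mu$ converges in $W_2$ to $\mathcal N(0,I_d)$ as $t\to\infty$.*

See Appendix A.5. The theorem applies to all inputs of dimension larger than $d-1$, and Proposition 3 shows that this threshold cannot be lowered.

An input on a smooth submanifold of positive codimension is never $d$-spread. The conclusion is nevertheless generic there too. Fix a smooth function $\chi$ equal to $1$ on $[0,1]^d$ and supported in $(-\frac12,\frac32)^d$. For $\sigma>0$, define

$$\Psi(x)=x+\sigma\sum_{j\ge1}e^{-j^2}\sum_{z\in\mathbb Z^d}\chi(2^jx-z)\,\xi_{j,z},$$

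where the $\xi_{j,z}$ are independent and uniform on $[-1,1]^d$. For small $\sigma$, the map $\Psi$ is a $C^\infty$ diffeomorphism. It tends to the identity in every $C^r$ norm as $\sigma\to0$.

**Theorem 3 (Almost every smooth embedding).** *Let $\nu$ be an input of positive dimension, and let $\sigma>0$. For almost every $\Psi$, the input $\mu=\Psi_\#\nu$ satisfies (3) in every deep regime.*

The proof is in Appendix A.6. The map $\Psi$ is drawn once and does not depend on $\varepsilon$ or $t$.

For example, let $\nu$ be uniform on a circle in $\mathbb R^d$. Then $\mu$ has a smooth density on a smooth closed curve, and so does $\mu_t$ for every $\varepsilon$ and $t$. As $\varepsilon\to0$, these curves fill space with exactly the density of the $d$-dimensional heat flow. The small bandwidth limit therefore cannot be read from the expansion of $v_\mu$ at the input.

## 6 Finitely many tokens

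A Grönwall comparison between (1) and the mean-field flow loses a factor at least exponential in $L$. Proposition 4 avoids this comparison.

**Theorem 4 (Polynomially many tokens suffice).** *Start (1) from $n\ge L^{13d+5}$ independent samples of $\mu$. Then the conclusions of Theorems 1, 2 and 3 hold in probability, with $\mu_t$ replaced by the empirical measure of the tokens and $\mathcal V$ by its speed.*

See Appendix A.7. We have not optimized the exponent.

## Conclusion

The heat limit of Sinkformers does not require a density. For inputs of positive dimension, the only obstruction is concentration near smooth hypersurfaces, and a generic smooth perturbation removes it. The same inputs become Gaussian at fixed weights.

Our analysis is limited to continuous depth and tied positive definite weights, and it gives no rate of convergence. It also does not classify the exceptional manifolds. For instance, we do not know whether a non-circular ellipse satisfies (3).

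## Appendix A. Proofs

The flow depends only on $A/\varepsilon$, and dividing both by a constant changes $L$ by a bounded factor. We may therefore assume $A\preceq I$ and $\varepsilon\le1$.

The change of variables $(x,s)\mapsto(x/\sqrt\varepsilon,s/\varepsilon)$ turns a solution into one with bandwidth $1$, and preserves $\Sigma$ and $\mathcal V$. We use it in A.1 and A.4, where we write $v_s=v_{\mu_s}$.

### A.1 Speed and distance to the heat flow – Proof of Proposition 1

Take $\varepsilon=1$ and fix a time $s$. Let $(x,y)$ have the symmetric law $k_{\mu_s}\,\mu_s\otimes\mu_s$. Put $\hat x=A^{1/2}x$, $\hat y=A^{1/2}y$ and $Z=\hat x-\hat y$.

Let $\alpha$ be the image of $e^f\mu_s$ under $A^{1/2}$. Set $g(z)=(2/\pi)^{d/4}e^{-|z|^2}$ and $u=g*\alpha$. As a function of $z$, the product $g(z-\hat x)g(z-\hat y)$ equals $e^{-|Z|^2/2}$ times the density of $\mathcal N(\frac{\hat x+\hat y}2,\frac14I)$. Hence $\int u^2=1$, and by the Cauchy–Schwarz inequality

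$$\mathbb Ee^{\zeta\cdot Z}=e^{|\zeta|^2/2}\int u(z)u(z-\zeta)\,dz\le e^{|\zeta|^2/2}.$$

Averaging over $\zeta\sim\mathcal N(0,\frac12I)$ gives

$$\mathbb Ee^{|Z|^2/4}\le2^{d/2}.\tag{4}$$

Let $\xi$ be an independent standard Gaussian vector and $w=\hat x+(\xi-Z)/2$. Then $2(w-\hat x)=\xi-Z$ and $2(w-\hat y)=\xi+Z$. For any bounded field $\Phi$ of symmetric matrices, it follows that

$$\int\nabla u^\top\Phi\,\nabla u=\mathbb E\big[\xi^\top\Phi(w)\xi-Z^\top\Phi(w)Z\big].$$

Taking $\Phi$ constant shows that $\mathbb EZZ^\top\preceq I$, and that

$$D_s:=a_d-\mathbb EZ^\top AZ\ge\lambda_1\int|\nabla u|^2.$$

For Lipschitz $\Phi$, we replace $\Phi(w)$ by $\Phi(\hat x)$ and bound third moments by (4). This gives

$$\big|\mathbb E\big[\operatorname{tr}\Phi(\hat x)-Z^\top\Phi(\hat x)Z\big]\big|\le C\big(\|\Phi\|_\infty D_s+\operatorname{Lip}\Phi\big).\tag{5}$$

By the symmetry of $(x,y)$, every smooth $\varphi$ satisfies

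$$\frac d{ds}\int\varphi\,d\mu_s=\frac12\mathbb E\big[(\nabla\varphi(x)-\nabla\varphi(y))\cdot A(x-y)\big].\tag{6}$$

For $\varphi=|x|_A^2$, the right-hand side is

$$\mathbb E|A(x-y)|^2=a_d-D_s=\int(\operatorname{tr}\Sigma_s+|v_s|^2)\,d\mu_s.$$

This proves the bounds on $\mathcal V$, and shows that $a_d-\mathcal V=\frac1t\int_0^tD_s\,ds$. For $A=I$, applying (6) to linear and quadratic functions gives $\frac d{ds}\operatorname{Cov}(\mu_s)=\mathbb EZZ^\top\preceq I$.

Now expand (6) by Taylor's formula. Apply (5) to the symmetric part of $A^{-1/2}\nabla^2\varphi\,A^{1/2}$, whose trace is $\Delta\varphi$. We obtain

$$\Big|\frac d{ds}\int\varphi\,d\mu_s-\frac12\int\Delta\varphi\,d\mu_s\Big|\le C\big(\|D^2\varphi\|_\infty D_s+\|D^3\varphi\|_\infty\big).$$

Use this with $\varphi_s=\phi(\cdot/\sqrt t)*\mathcal N_{t-s}$. This function solves $\partial_s\varphi_s+\frac12\Delta\varphi_s=0$, and its second and third derivatives are $O(t^{-1})$ and $O(t^{-3/2})$. Integrating over $[0,t]$ concludes the proof. ∎

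### A.2 Spread inputs – Proof of Proposition 2

The set of $x$ with $\liminf_{\gamma\to0}\log\mu(B(x,\gamma))/\log\gamma\le p-1$ has Hausdorff dimension at most $p-1$ (Falconer, 1997, Chapters 2 and 10). It is therefore $\mu$-null. Given $\eta$, we can thus find $F$, $\kappa>0$ and $C$ such that $\mu(F)\ge1-\eta$ and

$$\mu(F\cap B)\le C\gamma^{p-1+\kappa}\quad\text{for every ball $B$ of radius $\gamma$}.\tag{7}$$

For $\gamma\le1$, the $\gamma$-neighborhood of a $C^1$ patch of dimension $p-1$ is covered by $C\gamma^{-(p-1)}$ such balls. This proves the first claim.

For the second, we remove a small mass from each factor and renormalize. By (7), each factor then gives mass at most $C|I|^\kappa$ to every interval $I$. For small $\gamma$, cut each axis into $m\asymp\gamma^{-\kappa}$ intervals of mass $1/m$, with $m$ chosen so that they all have length at least $2\gamma$.

By Taylor's formula, a $C^r$ patch of dimension $d-1$ lies within $\gamma$ of the images of $C\gamma^{-(d-1)/r}$ polynomial maps $\mathbb R^{d-1}\to\mathbb R^d$ of degree less than $r$. A family of $dm$ polynomials of bounded degree in $d-1$ variables has $O(m^{d-1})$ sign patterns (Pollack and Roy, 1993). So each image meets $O(m^{d-1})$ boxes of the grid, and so does its $2\gamma$-neighborhood.

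Each box has mass $m^{-d}$. The $\gamma$-neighborhood of the patch therefore has mass $O(\gamma^{\kappa-(d-1)/r})$. It remains to take $r$ large. ∎

### A.3 Spheres stay spheres – Proof of Proposition 3

For a uniform measure on a round sphere, $f$ is constant on the sphere and the velocity is radial. We thus get a solution by evolving the radius. By (6), $\frac d{dt}R_t^2=\Theta(R_t^2/\varepsilon)$, where

$$\Theta(\beta)=\frac{\int_0^\pi2\beta(1-\cos\theta)\,e^{-\beta(1-\cos\theta)}\sin^{p-1}\theta\,d\theta}{\int_0^\pi e^{-\beta(1-\cos\theta)}\sin^{p-1}\theta\,d\theta}.$$

This function is positive and smooth on $(0,\infty)$, and tends to $p$ at infinity by Laplace's method. In the time variable $t/\varepsilon$, the quantity $\beta=R^2/\varepsilon$ solves $\beta'=\Theta(\beta)$ from a value bounded away from $0$. It therefore increases by $(p+o(1))t/\varepsilon$. ∎

### A.4 Narrow tokens lie near smooth surfaces – Proof of Proposition 4

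Until the last step we take $\varepsilon=1$, with $\mu$ supported in $B(0,L)$. Let $X_{s,s'}$ be the flow from time $s$ to time $s'$. By (2), $\nabla v_s$ is symmetric and $\nabla v_s\preceq I$, so $X_{s,s'}$ is $e^{s'-s}$-Lipschitz. We need three lemmas.

**Lemma 1 (Tokens move slowly).** *For $L\ge2$, one has $\int_0^L\!\int|v_s|^2\,d\mu_s\,ds\le C\log L$, with $C=C(A)$.*

*Proof.* Let $S(\mu)\ge0$ be the minimum of $\int\frac12|x-y|_A^2\,d\pi+\mathrm{KL}(\pi|\mu\otimes\mu)$ over couplings $\pi$ of $\mu$ with itself. By duality (Feydy et al., 2019),

$$S(\mu)=\max_\varphi\ 2\int\varphi\,d\mu+1-\iint e^{\varphi(x)+\varphi(y)-|x-y|_A^2/2}\,d\mu\,d\mu,$$

and the maximum is attained at the potential $f$.

Test the formula for $S(\mu_{s'})$ with the potential $f_s$ of $\mu_s$, and differentiate at $s'=s$. Since $\nabla f_s=v_s$ and $\int k_{\mu_s}(\cdot,y)\,d\mu_s(y)\equiv1$, the lower right derivative of $S(\mu_s)$ is at least $2\int|v_s|^2d\mu_s$. Both functions of $s$ are continuous, so

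$$2\int_0^L\!\!\int|v_s|^2\,d\mu_s\,ds\le S(\mu_L).$$

Next use the coupling $\sum_Q\mu_L|_Q\otimes\mu_L|_Q/\mu_L(Q)$ over the cubes $Q$ of the unit grid. It gives

$$S(\mu_L)\le\frac d2-\sum_Q\mu_L(Q)\log\mu_L(Q)\le C\log\Big(2+\int|x|^2d\mu_L\Big).$$

The second moment is $O(L^2)$ by Proposition 1. ∎

Define

$$h_s(x)=\int e^{|x-y|_A^2/4}\,k_{\mu_s}(x,y)\,d\mu_s(y)\ge1.$$

By (4), $\int h_s\,d\mu_s\le2^{d/2}$.

**Lemma 2 (Derivatives of the flow).** *Let $b\ge1$ and $\rho=e^{-b}/4$. Let $x_s$ be a trajectory with $\int_{s_0}^{s_0+b}h_s(x_s)\,ds\le M$. On $B(x_{s_0}/\rho,4)$, the map $g=\rho^{-1}X_{s_0,s_0+b}(\rho\,\cdot)$ satisfies*

$$\|D^lg\|\le l!\,e^b\,(C_0l^4M)^l\quad\text{for all }l\ge1,\tag{8}$$

*where $C_0$ is an absolute constant.*

*Proof.* Take $s_0=0$, and note that $M\ge1$. Trajectories that start within $4\rho$ of $x_0$ stay within $1$ of $x_s$ up to time $b$.

Let $Y=A(y-x_s)$, where $y$ follows the attention law at $x_s$. Then

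$$v_s(x_s+\zeta)=A\zeta-\nabla_\zeta\log\mathbb Ee^{\zeta\cdot Y}.$$

For $|\zeta|\le1$, the law tilted by $e^{\zeta\cdot Y}$ satisfies, by Jensen's inequality,

$$\mathbb E_\zeta e^{|Y|}\le e^{\mathbb E|Y|}\,\mathbb Ee^{2|Y|}\le\mathbb Ee^{3|Y|}\le e^9h_s(x_s).$$

For $j\ge2$, the tensor $-D^jv_s$ is the cumulant of order $j+1$ of the tilted law. By the moment–cumulant formula, its norm is at most $(j+1)^{j+1}\mathbb E_\zeta|Y|^{j+1}$. Fix $l$ and put $Q=e^9(l+1)^4$. On $B(x_s,1)$ we obtain

$$\|D^jv_s\|/j!\le e^9(j+1)^{j+2}h_s(x_s)\le Q^{j-1}h_s(x_s)\qquad(2\le j\le l).$$

Let $y_i(s)=\|D^iX_{0,s}\|/i!$ at a point of $B(x_0,4\rho)$. We have $y_1\le e^s$. For $2\le i\le l$, the formulas of Faà di Bruno and Duhamel give

$$y_i(s)\le\int_0^se^{s-s'}h_{s'}(x_{s'})\sum_{j\ge2}Q^{j-1}\sum_{i_1+\dots+i_j=i}y_{i_1}(s')\cdots y_{i_j}(s')\,ds'.$$

By induction, $y_i(s)\le c_ie^{is}(QM)^{i-1}$, where $c_1=1$ and $c_i=\sum_{j\ge2}\sum_{i_1+\dots+i_j=i}c_{i_1}\cdots c_{i_j}$.

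The generating function of the $c_i$ is $(1+z-\sqrt{1-6z+z^2})/4$. It converges at $z=1/6$, with value $1/4$, so $c_i\le6^i$. Rescaling multiplies the $l$-th derivative by $\rho^{l-1}$, which gives (8). ∎

The third lemma uses semialgebraic sets. The *complexity* of such a set bounds the number and degrees of the polynomials that define it. We use the following published facts.

- **Algebraic lemma** (Gromov, 1987; see also Pila and Wilkie, 2006). A semialgebraic set $S\subset[-1,1]^m$ of dimension at most $j$ is the union of the images of at most $C$ maps $\psi:(0,1)^j\to S$ with $\|\psi\|_r\le1$. The constant depends only on $m$, $r$ and the complexity. In particular, the Hausdorff measure $\mathcal H^j(S)$ is bounded in terms of $m$ and the complexity.
- **Structure of semialgebraic sets** (van den Dries, 1998). Images, sections of surjective maps, and $C^1$ cell decompositions can be taken semialgebraic, with complexity bounded in terms of the data. The frontier $\overline S\setminus S$ has bounded complexity and smaller dimension than $S$.

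**Lemma 3 (Trapped and expanding points).** *Let $r\ge2$ and $0<\gamma<1$. For $1\le j\le N$, let $g_j:B(z_{j-1},3)\to\mathbb R^d$ satisfy $\|g_j\|_r\le K_j$, with $K_j\ge1$. Put $G_j=g_j\circ\dots\circ g_1$ and $G_0=\mathrm{id}$. Let $\Omega$ be the set of $x$ such that*

- *$G_j(x)\in B(z_j,2)$ for $0\le j\le N$, and*
- *the product of the $p$ smallest singular values of $DG_N(x)$ is at least $\gamma^{-p}$.*

*Then $\Omega$ lies within distance $C\gamma^{1/d}$ of at most $C^{N+1}\gamma^{-d/r}\prod_jK_j^{d/r}$ patches of class $C^r$ and dimension $p-1$, where $C=C(d,r)$.*

*Proof.* All constants depend only on $d$ and $r$.

*Charts.* We follow Yomdin's induction. At stage $j$, we cover the points that satisfy the first condition up to time $j$ by images of charts $\psi:(0,1)^d\to\mathbb R^d$. We require that $G_i\circ\psi$ take values in $B(z_i,3)$ for $i\le j$, and that

$$\|\psi\|_r\le1,\qquad\|G_j\circ\psi\|_r\le1.$$

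At stage $0$, a bounded number of affine charts suffices.

Given a chart at stage $j-1$, we have $\|G_j\circ\psi\|_r\le CK_j$. Cover $(0,1)^d$ by $CK_j^{d/r}$ subcubes of side $cK_j^{-1/r}$, with affine parametrizations $\theta$. For $c$ small, Taylor's formula gives $G_j\circ\psi\circ\theta=P+R$. Here $P$ is a polynomial of degree less than $r$, and all derivatives of $R$ of orders $0,\dots,r$ are at most $1/4$.

Apply the algebraic lemma to the graph of $(P-z_j)/3$ over $\{u\in(0,1)^d:|P(u)-z_j|<5/2\}$. It parametrizes this base set by $C$ maps $\omega$ with $\|\omega\|_r\le1$ and $\|P\circ\omega\|_r\le3$. The base set contains all parameters sent into $B(z_j,2)$, and it is sent into $B(z_j,3)$.

The charts $\psi\circ\theta\circ\omega$ satisfy the required bounds with $C$ in place of $1$. A bounded subdivision restores the constant $1$. At stage $N$ we have at most $C^{N+1}\prod_jK_j^{d/r}$ charts.

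*Near-critical values.* Let $\psi$ be a final chart and suppose $\psi(u)\in\Omega$. The map $DG_N(\psi(u))$ multiplies every $p$-volume by at least $\gamma^{-p}$, while $\|D(G_N\circ\psi)(u)\|\le1$. So the $p$-th largest singular value of $D\psi(u)$ is at most $\gamma$.

Cover the cube by $C\gamma^{-d/r}$ subcubes of side $\gamma^{1/r}$. On each of them, after affine reparametrization, $\psi$ is within $C\gamma$ in $C^1$ norm of a polynomial $P$ of degree less than $r$. Let $W\subset[0,1]^d$ be the set where the $p$-th largest singular value of $DP$ is at most $(C+1)\gamma$. The corresponding part of $\Omega$ is within $C\gamma$ of $S=P(W)$. This is a compact semialgebraic set of bounded complexity and diameter.

*Lowering the dimension.* This step is a variant of the quantitative Sard theorem (Yomdin and Comte, 2004). Let $S'\subset S$ be semialgebraic, of bounded complexity and dimension $j\ge p$. Taking a section, $S'$ is the bijective image under $P$ of a $j$-dimensional set $W'\subset W$ with $\mathcal H^j(W')\le C$. On $W$, every $j$-dimensional Jacobian of $P$ is at most $C\gamma$. Hence $\mathcal H^j(S')\le C\gamma$.

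Up to a set of dimension less than $j$, the set $S'$ is a bounded union of $C^1$ graphs of bounded slope over open subsets of coordinate $j$-planes. To see this, sort its smooth points by a coordinate plane onto which the tangent plane projects with Jacobian at least $\binom dj^{-1/2}$. Then take a cell decomposition with these coordinates first.

The base of each graph has volume at most $C\gamma$. Every point of the base is therefore joined to its boundary by a segment of length at most $C\gamma^{1/j}$. Lifting this segment shows that every point of the graph is within $C\gamma^{1/j}$ of its frontier. The frontier lies in $S$ and has dimension less than $j$.

Thus $S'$ is within $C\gamma^{1/d}$ of a subset of $S$ of smaller dimension and bounded complexity. Starting from $S$, we reach dimension at most $p-1$ in at most $d$ steps. The algebraic lemma covers the resulting set by $C$ patches. ∎

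*Proof of Proposition 4.* Increasing $r$ only strengthens the claim, so assume $r\ge8d/\delta$. We fix a large integer $b$, specified in Step 3, and then take $L$ large. Set

$$\rho=e^{-b}/4,\qquad N=\lfloor L/b\rfloor,\qquad\gamma=e^{-\eta L/(2d)},\qquad g_j=\rho^{-1}X_{(j-1)b,\,jb}(\rho\,\cdot).$$

Let $\Gamma=d^{-1/2}\mathbb Z^d\cap B(0,3L/\rho)$. The underlying lattice has covering radius $1/2$.

**Step 1: encoding a solution.** For $1\le j\le N$ and $z\in\Gamma$, let $M_{j,z}$ be the least integer $M\in[1,L^2]$ such that $|g_j(z)|\le L^2$ and $g_j$ satisfies (8) on $B(z,3)$. If there is none, set $M_{j,z}=\infty$.

Put $J=L^2$ and $\ell=(e^2C_0L^{10})^{-1}$. In each ball $B(z,3)$, fix an $\ell$-net with $O(L^{10d})$ points. The *code* of the solution records every $M_{j,z}$. When $M_{j,z}$ is finite, it also records the partial derivatives of $g_j$ of orders $0,\dots,J-1$ on the net, rounded to multiples of $e^{-2J}$.

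There are $O(L^{d+1})$ pairs $(j,z)$, and $O(L^{12d})$ numbers for each pair. By (8), each number takes $\exp(O(L^2\log L))$ values. The number of codes is therefore

$$\exp\big(O(L^{13d+3}\log L)\big).\tag{9}$$

Suppose two solutions, with maps $g_j$ and $\tilde g_j$, have the same code, and that $M_{j,z}<\infty$. At distance $\ell$ from a net point, the Taylor remainders of these maps and of their differentials are at most $Je^be^{-2J}/\ell$, by (8). Hence

$$\|g_j-\tilde g_j\|_{C^1(B(z,3))}\le e^{-L^2}.\tag{10}$$

For each code that occurs, choose one representative solution.

**Step 2: routes.** Call a point $x\in B(0,L)$ *regular* if

$$\int_0^L|v_s(X_s(x))|\,ds\le L^{2/3}\qquad\text{and}\qquad\int_0^Lh_s(X_s(x))\,ds\le bL.$$

By Lemma 1 and the Cauchy–Schwarz inequality, the first integral has mean $O(\sqrt{L\log L})$. By Markov's inequality, irregular points have mass at most $2^{d/2}/b+o(1)$, uniformly over solutions. This is at most $\delta$ for $b$ and $L$ large.

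For a regular $x$, put $x_j=X_{jb}(x)/\rho$. Let $z_0$ be a lattice point nearest to $x_0$. Keep $z_j=z_{j-1}$ if $|x_j-z_{j-1}|\le1$, and otherwise let $z_j$ be a lattice point nearest to $x_j$. Then $z_j\in\Gamma$ and $|x_j-z_j|\le1$. Between two changes, the rescaled token travels at least $1/2$.

Together with Lemma 2, this shows that

$$\#\{j:z_j\ne z_{j-1}\}\le L^{3/4}\qquad\text{and}\qquad\sum_{j=1}^NM_{j,z_{j-1}}\le2bL.\tag{11}$$

Call any sequence in $\Gamma$ that satisfies (11) a *route* of the code. Each code has at most $\exp(O(L^{3/4}\log L))$ routes.

**Step 3: the patches of a code.** For each route, apply Lemma 3 to the maps $\tilde g_j$ of the representative. By (8), we may take $K_j=C_re^bM_{j,z_{j-1}}^r$. By (11) and the concavity of the logarithm,

$$\sum_j\log M_{j,z_{j-1}}\le N\log(2bL/N)\le\frac Lb\log(4b^2).$$

The logarithm of the number of patches, over all routes of the code, is thus at most

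$$\frac{2d}rL+C_{d,r}\frac{\log b}bL+o(L).$$

We choose $b$ so large that this is at most $\delta L$ for large $L$.

**Step 4: narrow points are captured.** Let $x$ be regular and $(p,\eta)$-narrow. By (2), Liouville's formula and $\Sigma_s\succeq0$,

$$\log\det DX_{Nb}(x)\ge a_dNb-(a_p-\eta)L.$$

The logarithmic growth rate of a $(d-p)$-volume is the trace of $\nabla v_s$ on a $(d-p)$-plane. Since $\nabla v_s\preceq A$, this rate is at most $a_d-a_p$. The product of the $d-p$ largest singular values of $DX_{Nb}(x)$ is therefore at most $e^{(a_d-a_p)Nb}$. So the product of the $p$ smallest is at least $e^{\eta L-db}$.

Now follow $x_0$ under the representative maps. They are $e^b$-Lipschitz, so by (10) and induction the new orbit stays within $Ne^{L-L^2}$ of $(x_j)$. In particular it stays in the balls $B(z_j,2)$.

On these balls, second derivatives are bounded by a polynomial in $L$. The differentials of the two $N$-fold compositions at $x_0$ therefore differ by $e^{-L^2+O(L)}$. All their singular values are at most $e^L$. For the representative, the product of the $p$ smallest is thus at least $e^{\eta L/2}\ge\gamma^{-p}$.

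Hence $x_0$ belongs to the set $\Omega$ of its route. Multiplication by $\rho<1$ sends patches to patches. So $x$ is within $C\gamma^{1/d}$ of one of at most $e^{\delta L}$ patches that depend only on the code.

**Step 5: general bandwidth.** Returning to the original variables multiplies points by $\sqrt\varepsilon\le1$. Round this factor down to a multiple of $e^{-L}$, which moves the images of points of $B(0,L)$ by at most $Le^{-L}$. For large $L$,

$$C\gamma^{1/d}+Le^{-L}<e^{-\eta L/(3d^2)}.$$

For each code and each rounded factor, let $E$ be the neighborhood of this width of the rescaled patches. By (9), there are at most $\exp(L^{13d+4})$ such sets. Every regular narrow point of a solution lies in the set attached to its code and bandwidth. ∎

### A.5 Speed, heat flow and central limit theorem – Proofs of Theorems 1 and 2

Say that $\mu$ satisfies $(\mathrm C_p)$ if, for arbitrarily small $\eta>0$, there are $\delta\le\eta$ and $r$ such that the families of Proposition 4 satisfy

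$$\limsup_{L\to\infty}\ \max_{E\in\mathcal E_L}\mu(E)\le\eta.$$

*A $p$-spread input satisfies $(\mathrm C_p)$.* Take $F$, $r$ and $\kappa$ from Definition 1, and choose $\delta<\min(\eta,\kappa\eta/(3d^2))$. Every $E\in\mathcal E_L$ then satisfies

$$\mu(E)\le\eta+Ce^{\delta L-\kappa\eta L/(3d^2)}=\eta+o(1).$$

*Condition $(\mathrm C_p)$ implies $\liminf\mathcal V\ge a_p$.* In a deep regime $\sqrt\varepsilon L\to\infty$, so Proposition 4 eventually applies. Narrow points then have mass at most $2\eta+o(1)$. By Proposition 1, for small $\eta$,

$$\mathcal V\ge\frac{\varepsilon L}t\,(a_p-\eta)\,(1-2\eta-o(1)).$$

Since $\varepsilon L/t\to1$, letting $\eta\to0$ proves Theorem 1.

*Condition $(\mathrm C_d)$ implies (3).* We now have $\mathcal V\to a_d$. Pass to any subsequence along which $t^{-1/2}\to c\in[0,\infty)$. Let $\bar\mu$ be the law of $cx+\xi$, with $x\sim\mu$ and $\xi\sim\mathcal N_1$ independent.

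After dilation by $t^{-1/2}$, the measure $\mu*\mathcal N_t$ converges to $\bar\mu$ in $W_2$. By Proposition 1, the dilation of $\mu_t$ converges weakly to $\bar\mu$. Its integral of $|x|_A^2$ equals $t^{-1}\int|x|_A^2\,d\mu+\mathcal V$, which tends to $\int|x|_A^2\,d\bar\mu$. This convergence therefore also holds in $W_2$, which proves Theorem 2. ∎

### A.6 Almost every smooth embedding – Proof of Theorem 3

By A.5, it suffices to prove that $\Psi_\#\nu$ satisfies $(\mathrm C_d)$ almost surely. Fix a rational $\eta\in(0,1)$, and take $r=1$ and $\delta=\eta/(6d^2)$. Each $E\in\mathcal E_L$ then has Lebesgue measure at most $Ce^{-\delta L}$.

By (7) with $p=1$, there is a set $F$ with $\nu(F)\ge1-\eta/2$ on which dyadic cubes of side $2^{-j}$ have mass at most $C2^{-\kappa j}$. Choose $j=O(\log L)$ so that every cube $Q_z=2^{-j}(z+[0,1)^d)$ satisfies $\nu(F\cap Q_z)\le L^{-q-1}$.

Fix $E\in\mathcal E_L$ and one of the $2^d$ classes of $\mathbb Z^d$ modulo $2$. Condition on all the random vectors except the $\xi_{j,z}$ with $z$ in this class. For such a $z$, the restriction of $\Psi$ to $Q_z$ is a fixed map plus $\sigma e^{-j^2}\xi_{j,z}$. The variables

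$$U_z=\nu\{x\in F\cap Q_z:\Psi(x)\in E\}\in[0,\nu(F\cap Q_z)]$$

are therefore conditionally independent.

By Fubini's theorem, their sum has conditional mean at most $Ce^{-\delta L}(\sigma e^{-j^2})^{-d}$. This tends to $0$, because $j^2=O(\log^2L)$. Moreover $\sum_z\nu(F\cap Q_z)^2\le L^{-q-1}$. For large $L$, Hoeffding's inequality gives

$$\mathbb P\Big(\sum_zU_z>2^{-d-1}\eta\Big)\le\exp(-cL^{q+1}),\qquad c=c(\eta,d)>0.$$

Take a union bound over the $2^d$ classes and the at most $\exp(L^q)$ sets $E$. The resulting probabilities are summable in $L$. By the Borel–Cantelli lemma, almost surely $\max_{E\in\mathcal E_L}\Psi_\#\nu(E)\le\eta$ for all large $L$. Intersecting over rational $\eta$ gives $(\mathrm C_d)$. ∎

### A.7 Polynomially many tokens suffice – Proof of Theorem 4

In each of the three theorems, $\mu$ satisfies $(\mathrm C_p)$ for the relevant $p$. Fix $\eta$, $\delta$ and $r$ as in that condition, and let $\hat\mu$ be the empirical measure of the sample. The family $\mathcal E_L$ is deterministic, so Hoeffding's inequality gives

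$$\mathbb P\big(\exists E\in\mathcal E_L:\hat\mu(E)>\mu(E)+\eta\big)\le\exp(L^q-2n\eta^2).$$

This tends to $0$, since $n/L^q\to\infty$.

Proposition 4 applies to the solution started from $\hat\mu$. With probability tending to $1$, the fraction of narrow tokens is therefore at most $3\eta+o(1)$. As in A.5, it follows that $(a_p-\mathcal V)_+\to0$ in probability.

For $p=d$, we also use that $W_2(\hat\mu,\mu)\to0$ in probability. Every subsequence has a further subsequence along which both convergences hold almost surely. Along it, the last part of A.5 gives (3). Hence (3) holds in probability. ∎
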